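\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\widehat x}
\numberwithin{equation}{section}
\AtEndEnvironment{proof}{\qed}
\begin{document}
\title{Multiple-Choice Secretary Problem with Arbitrary Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the multiple-choice secretary problem with an untrusted advisor
who recommends at most $k$ candidates as they arrive. For
$1\le\lambda\le k/\ln^2k$, we give an algorithm whose selection is at least
as good as the advisor's, rank by rank, with probability at least
$1-e^{-\lambda}$. Its competitive ratio is $1-O(\sqrt{\lambda/k})$ whatever
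the advisor does. Thus any policy, using predictions of any kind, can be made
robust without reference to a measure of prediction error. The tradeoff is
optimal up to constants. If the advice is a shortlist known in advance, the
optimal loss falls to $\Theta(\lambda/k)$ for $\sqrt k\le\lambda\le k$.
Resource allocation behaves differently. Take $n$ bounded requests with
constant-size menus, a fixed number $d\ge2$ of resources with capacities
linear in $n$, and an advisor who does not know the future order. Matching
the advisor in expectation, up to an inverse polynomial, then has optimal
regret $\widetilde\Theta(n^{2/3})$, although regret $O(\sqrt n)$ is possible
without this requirement.
\end{abstract}

\section{Introduction}

A decision maker who owns a good learned policy will want to keep its
performance when adding protection against its failures. We ask how much
protection is available on those terms in the multiple-choice secretary
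problem. Here $n$ candidates appear in random order, each must be accepted or
rejected on the spot, and at most $k$ can be accepted. The \emph{loss} of an
algorithm is one minus its competitive ratio against $\OPT$, the sum of the
$k$ largest values. Without predictions, the optimal loss is
$\Theta(k^{-1/2})$~\cite{kleinberg}.

Fujii and Yoshida~\cite{fujii} supply the algorithm with a predicted value for
every candidate. Their algorithm follows the predicted top-$k$ set $P$ and
abandons it at the first large error. Yuan, Cai, Gao, and Tang~\cite{yuan}
show that this rule, suitably tuned, has loss $O(\min\{k^{-1/2},\eps\})$,
where $\eps$ is the largest relative error. They also point out that $\eps$
can be large while $P$ is optimal, and they introduce a smaller error measured
at the predicted cutoff. The difficulty persists, however. If every prediction
is ten times too large, then $P$ is optimal, but both versions of their rule
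abandon it. Moreover, each new kind of prediction requires its own error
measure and its own analysis.

An error measure stands in for the value that the advice would actually
collect. We compare with that value directly.

\paragraph{Our results.}
Let $\Pi$ be the set recommended by an arbitrary advisor, who may even know
the values and the arrival order. For $1\le\lambda\le k/\ln^2k$, our algorithm
selects a set $A$ with
\[
\Prob(A\text{ dominates }\Pi)\ge1-e^{-\lambda},
\qquad
\E[v(A)]\ge\Bigl(1-O\bigl(\sqrt{\lambda/k}\bigr)\Bigr)\OPT
\]
(Theorem~\ref{thm:main}). Dominance means that the $i$th best member of $A$ is
at least as good as the $i$th best member of $\Pi$, for every $i\le|\Pi|$.
Any guarantee of the advisor, whether it comes from predicted values, samples,
or a prior distribution, therefore passes to the algorithm, except on an event
of probability $e^{-\lambda}$. The algorithm never abandons the advisor. It
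overrules single recommendations and compensates for them by later exchanges.

Theorem~\ref{thm:lower} gives a matching lower bound, already when the advice
is a predicted cutoff. A shortlist $P$ that is known in advance is more
useful, and Theorem~\ref{thm:short} determines its tradeoff too. In
particular, using no predicted values at all, we obtain
\begin{equation}\label{eq:introshort}
\E[v(A)]\ge\max\bigl\{(1-e^{-\sqrt k})\,v(P),\ (1-O(k^{-1/2}))\OPT\bigr\},
\end{equation}
and $A=P$ on every order if $P$ is optimal. Up to an additive
$e^{-\sqrt k}$, this replaces the error terms of~\cite{fujii,yuan} by the true
loss of $P$. Table~\ref{tab} summarizes these bounds.

Finally, Theorem~\ref{thm:alloc} treats allocation with a fixed number of
resources, bounded requests, constant-size menus, linear capacities, and an
advisor who does not know the future order. Such an advisor can still be made
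robust at negligible expected harm. But the optimal regret becomes $n^{2/3}$,
up to logarithmic factors, already with two resources and three options per
request.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Advice & Benefit from the advice & Worst-case loss\\
\midrule
Kleinberg~\cite{kleinberg} & None & -- & $\Theta(k^{-1/2})$\\
Fujii--Yoshida~\cite{fujii} & Values & Loss $O(\eps)$ & $O(\log k/\sqrt k)$\\
Yuan et al.~\cite{yuan} & Values & Loss $O(\eps)$ & $O(k^{-1/2})$\\
Theorems~\ref{thm:main},~\ref{thm:lower} & Arbitrary & Dominance w.p.\ $1-e^{-\lambda}$ & $\Theta(\sqrt{\lambda/k})$\\
Theorem~\ref{thm:short} & Shortlist & Dominance w.p.\ $1-e^{-\lambda}$ & $\Theta(\lambda/k)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for large $k$. The last two rows assume
$10\le\lambda\le k/\ln^2k$ and $\sqrt k\le\lambda\le k$, respectively.}
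\label{tab}
\end{table}

\section{Problem and algorithm}

\subsection{Model and advice}

The algorithm knows $n$ and $k$, where $2\le k\le n$. Nonnegative values are
fixed before the uniformly random order is drawn, and ties are broken by a
fixed rule on labels. In the analysis we name candidates by rank, so
$v_1\ge\dots\ge v_n$, the optimal set is $O=\{1,\dots,k\}$, and
$\OPT=v(O)=\sum_{x\le k}v_x$. The algorithm does not see these names.

With each arrival, the \emph{advisor} announces whether it recommends that
candidate. The only restriction is that the recommended set $\Pi$ has at most
$k$ members. The advisor may know the values, the whole order, and the
algorithm's random bits. Any online policy becomes an advisor if we simulate
it as though its recommendations were followed.

We say that $A$ \emph{dominates} $\Pi$, and write $A\succeq\Pi$, if
\[
|A\cap\{1,\dots,x\}|\ge|\Pi\cap\{1,\dots,x\}|\qquad\text{for every }x.
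\]
This relation is transitive and implies $v(A)\ge v(\Pi)$. Outside
Section~\ref{sec:alloc}, all implicit constants are absolute. We have not
optimized them.

\subsection{Algorithm design}

The algorithm sorts $n$ independent uniform numbers from $[0,1]$ and assigns
them to the arrivals in order. The resulting times $U_1,\dots,U_n$ of the
candidates are independent and uniform. When candidate $x$ arrives at time
$s$, the algorithm sees its \emph{relative rank} $j$ among the arrivals so
far, with $j=1$ for the best. Exactly $x-j$ better candidates are still to
come. We estimate this number by an interval $[L,H]$.

Fix $\lambda\ge1$, and let $\gamma$ be the power of two with
$8\sqrt{\lambda/k}\le\gamma<16\sqrt{\lambda/k}$. If $\gamma>2^{-15}$, the
algorithm simply follows the advisor. Assume from now on that
$\gamma\le2^{-15}$, and put
\[
\sigma=\sigma(s)=\min\{s,1-s\},\quad
\xh=\frac js,\quad
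w=4\gamma\sigma^{-3/4},\quad
s_j=\frac{j\,e^{-\lambda/j}}{2e^2k}.
\]
For $\gamma\le s\le1-\gamma$, set
\begin{equation}\label{eq:LH}
L=(1-s)\max\{0,\ \xh-w(\xh+k)\},\qquad
H=(1-s)\bigl(\xh+w(\xh+k)\bigr).
\end{equation}
At all other times set $H=\infty$, and set $L=0$ unless $s<\gamma$ and
$s\le s_j$, in which case $L=k$. In every case $0\le L\le H$.

The algorithm records each overruled recommendation in a list of notes. A
\emph{debt} is an extra acceptance, to be offset by dropping a worse
candidate. A \emph{credit} is an extra rejection, to be offset by taking a
better one.

\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\vspace{6pt}
\textbf{Algorithm 1. Deferred exchanges}\\
When $x$ arrives, let $r$ be the number of free slots. Let $b=1$ if $x$ is
recommended and $b=0$ otherwise.
\begin{enumerate}
\item Scan the notes from oldest to newest.
At a debt $y$, if $b=1$ and $x$ is worse than $y$, erase the note and set $b=0$.
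At a credit $y$, if $b=0$ and $x$ is better than $y$, erase the note and set $b=1$.
\item If $b=0$ and $H<r$, append the debt $x$ and set $b=1$.
Otherwise, if $b=1$ and $L\ge r$, append the credit $x$ and set $b=0$.
\item Accept $x$ if and only if $b=1$.
\end{enumerate}
\hrule
\end{minipage}
\end{center}

Whatever the advisor does, Step~2 ensures that
\begin{equation}\label{eq:forced}
x\text{ is accepted if }H<r,\qquad x\text{ is rejected if }L\ge r.
\end{equation}
Since $L\ge0$, the capacity is never exceeded.

\subsection{Main guarantees}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for $1\le\lambda\le k/\ln^2k$, every
instance, and every advisor, Algorithm~1 satisfies
\[
\Prob(A\succeq\Pi)\ge1-e^{-\lambda}
\qquad\text{and}\qquad
\E[v(A)]\ge\bigl(1-C\sqrt{\lambda/k}\bigr)\OPT.
\]
In particular, $\E[v(A)]\ge\E[v(\Pi)]-e^{-\lambda}\OPT$.
\end{theorem}

The algorithm uses only comparisons. The lower bound also covers algorithms
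that use numerical values and know the advisor's rule.

\begin{theorem}\label{thm:lower}
Let $k\ge40$ and $10\le\lambda\le k$. Consider the advisor that recommends
candidates of value at least $2$ until it has recommended $k$. Suppose an
algorithm obtains $\OPT$ with probability at least $1-e^{-\lambda}$ on every
instance where this advisor always obtains $\OPT$. Then its loss on some
instance is at least $\frac1{500}\sqrt{\lambda/k}$.
\end{theorem}

\section{Proof overview and arrival-time setup}

The two parts of Theorem~\ref{thm:main} use different features of the
algorithm. Section~\ref{sec:dom} shows that, when all the intervals are
correct, each note improves the recommended set. Section~\ref{sec:rob} uses
only~\eqref{eq:forced}. It shows that no advisor can spend the capacity much
faster than the optimum does, so most of the top $k$ candidates must be
accepted. Both parts rely on one concentration bound.

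\paragraph{The discrepancy of the order.}
For the analysis, extend $U_1,\dots,U_n$ to an infinite independent uniform
sequence. For integers $x\ge0$, let $N(s,x)=|\{y\le x:U_y\le s\}|$. The
relative rank of candidate $x$ is then $N(U_x,x)$. Define
\[
Z=\sup_{x\ge0,\ \gamma\le s\le1-\gamma}
\frac{|N(s,x)-sx|}{\sigma(s)^{1/4}(x+k)}.
\]
The exponent $1/4$ is chosen so that both the failure probabilities and the
capacity errors are summable over dyadic time scales.

\begin{lemma}\label{lem:Z}
For every $h\ge1$, we have $\Prob(Z>h\gamma)\le\frac13e^{-h\lambda}$.
\end{lemma}
\begin{proof}
By time reversal, it suffices to treat $s\le1/2$ and double the bound. Fix a
block $[u/2,u]$ with $u=2^{-i}\ge2\gamma$ and $i\ge1$. Put
$a=\gamma(u/2)^{1/4}$ and $\theta=a/(2u)\le1$. For either choice of sign, let
\[
M(s,x)=\frac{N(s,x)-sx}{1-s},\qquad
G(s)=\sup_{x\ge0}\bigl(\pm M(s,x)-ax\bigr).
\]
If the ratio defining $Z$ exceeds $h\gamma$ at a time $s$ in the block, then
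$G(s)>hak$ for one of the signs.

As a function of $x$, $M(u,x)$ is a random walk with centered steps
$\xi\in[-1,1]$ of variance at most $2u$. Hence
$\E[e^{\pm\theta\xi}]\le1+2u\theta^2\le e^{\theta a}$. The maximal inequality
for nonnegative supermartingales gives $\Prob(G(u)>z)\le e^{-\theta z}$ for
$z\ge0$, and therefore $\E[e^{\theta G(u)/2}]\le2$.

As a function of $s$, each $M(s,x)$ is a martingale for the filtration that
reveals the arrivals up to time $s$. Thus $e^{\theta G(s)/2}$ is a
submartingale. Apply Doob's inequality, first with $x$ restricted to a finite
range and then in the limit. Since $\gamma^2k\ge64\lambda$,
\[
\Prob\Bigl(\sup_{s\le u}G(s)>hak\Bigr)\le2e^{-\theta hak/2}
=2\exp\Bigl(-\tfrac14h\gamma^2k\,2^{(i-1)/2}\Bigr)\le2e^{-8h\lambda i}.
\]
Summing over signs, blocks, and the two halves of $[0,1]$ gives
$8\sum_{i\ge1}e^{-8h\lambda i}\le\frac13e^{-h\lambda}$.
\end{proof}

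\paragraph{Counting relative ranks.}
For each $j$, the expected number of candidates that arrive during an interval
$I$ with relative rank $j$ is at most
\begin{equation}\label{eq:intensity}
\int_I\sum_{x\ge j}\binom{x-1}{j-1}s^{j-1}(1-s)^{x-j}\,ds=\int_I\frac{ds}s.
\end{equation}

\section{Dominating the advisor}\label{sec:dom}

We first give the deterministic exchange argument, and then bound the
probability that its hypothesis fails.

\begin{lemma}\label{lem:exchange}
If $L\le x-j\le H$ at every arrival, then $A\succeq\Pi$.
\end{lemma}
\begin{proof}
Fix the arrival times and the realized sequence of recommendations. Let
$\Pi_t$ be the set that would be selected on this sequence if Step~2 were
disabled after the $t$th arrival. Then $\Pi_0=\Pi$ and $\Pi_n=A$. We prove by
induction that $|\Pi_t|\le k$ and $\Pi_t\succeq\Pi_{t-1}$.

Let $x$ be the $t$th arrival. If it creates no note, then $\Pi_t=\Pi_{t-1}$.
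Otherwise its note is scanned last in the run defining $\Pi_t$. The note
therefore has no effect on older notes, and at each later arrival it receives
the bit that indicates membership in $\Pi_{t-1}$. Observe also that
$\Pi_{t-1}$ has exactly $k-r$ members before $x$.

Suppose the note is a debt. Then $\Pi_t$ is obtained by adding $x$ and
removing the first later member of $\Pi_{t-1}$ that is worse than $x$, if there
is one. If there is, the exchange preserves size and improves the set. If
there is not, all later members are better than $x$. They number at most
$x-j\le H<r$, so adding $x$ leaves at most $k$ members.

Suppose the note is a credit. Then $x\in\Pi_{t-1}$, so $\Pi_{t-1}$ has at most
$r-1$ members after $x$. Since $x-j\ge L\ge r$, some later candidate is better
than $x$ and lies outside $\Pi_{t-1}$. The first such candidate replaces $x$.
This again preserves size and improves the set.
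\end{proof}

\begin{lemma}\label{lem:valid}
With probability at least $1-e^{-\lambda}$, we have $L\le x-j\le H$ at every
arrival.
\end{lemma}
\begin{proof}
For each $j\ge1$,
$\Prob(N(s_j,2k)\ge j)\le(2eks_j/j)^j=e^{-j-\lambda}$.
Together with Lemma~\ref{lem:Z}, this shows that the event
\[
Z\le\gamma\quad\text{and}\quad N(s_j,2k)<j\ \text{ for all }j\ge1
\]
fails with probability at most
$(\frac13+\frac1{e-1})e^{-\lambda}<e^{-\lambda}$. Assume that it holds.

Let $\gamma\le s\le1-\gamma$. Then
$|\xh-x|\le\gamma\sigma^{1/4}(x+k)/s\le\gamma^{1/4}(x+k)$, which implies
$x+k\le2(\xh+k)$. Using $1/s\le2(1-s)/\sigma$, we get
\[
|(x-j)-(1-s)\xh|=|x-\xh|\le(1-s)\,w\,(\xh+k),
\]
as required by~\eqref{eq:LH}.

The only other nontrivial case is $s<\gamma$ and $s\le s_j$. Here
$N(s,x)=j>N(s,2k)$, so $x>2k$. Also $N(\gamma,2k)\le5\gamma k\le k$. Thus at
least $k=L$ of the top $2k$ candidates are still to come, and all are better
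than $x$.
\end{proof}

\section{Robustness against every advisor}\label{sec:rob}

The failure probability $e^{-\lambda}$ may exceed the loss that we want to
prove. We therefore do not condition on correct estimates in this section, and
work with $\zeta=\max\{Z,\gamma\}$ instead.

\subsection{Capacity used at the start}

Let $A_0$ count the candidates that arrive before time $\gamma$ with $L=0$.
By~\eqref{eq:forced}, at most $A_0$ slots are used before that time.

\begin{lemma}\label{lem:start}
$\E[A_0]=O(\gamma k+\lambda\ln k)$.
\end{lemma}
\begin{proof}
Put $J=2e^2\gamma k$, so that $\lambda\le J\le k$. By~\eqref{eq:intensity},
\[
\E[A_0]\le\sum_{j\ge1}\max\Bigl\{0,\ln\frac\gamma{s_j}\Bigr\}
=\sum_{j\ge1}\max\Bigl\{0,\ \ln\frac Jj+\frac\lambda j\Bigr\}.
\]
The terms with $j\ge eJ$ vanish, and the rest sum to at most
$J+\lambda(2+\ln J)$.
\end{proof}

\subsection{Lower bounding the remaining capacity}

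Let $r(s)$ be the number of free slots just after time $s$, and put
\[
\rho(s)=\frac{r(s)}{1-s},\qquad \beta(s)=\zeta\,\sigma(s)^{-3/4}.
\]
Spending the capacity at an even rate would keep $\rho$ equal to $k$.

\begin{lemma}\label{lem:pace}
Suppose $\zeta\le\gamma^{3/4}/12$. If a candidate $x\le k$ arrives at a time
$s\in(\gamma,1-\gamma)$ and is rejected, then
\begin{equation}\label{eq:miss}
k-x\le A_0+362\,\beta(s)\,k.
\end{equation}
\end{lemma}
\begin{proof}
On $[\gamma,1-\gamma]$ we have $\beta\le1/12$. For any candidate $x$ arriving
in this range, $|\xh-x|\le\beta(x+k)$ and $w\le4\beta$. It follows that
$w(\xh+k)\le5\beta(x+k)$, so
\begin{equation}\label{eq:band}
\frac L{1-s}\ge x-6\beta(x+k),\qquad \frac H{1-s}\le x+6\beta(x+k).
\end{equation}

Cover $[\gamma,1-\gamma]$ by the blocks $[\ell,2\ell]$ and
$[1-2\ell,1-\ell]$, where $\ell$ ranges over the powers of two in
$[\gamma,1/4]$. Fix a block $[a,a']$ of length $\ell$. On it,
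$\ell\le\sigma\le2\ell$ and $\beta\le\bar\beta:=\zeta\ell^{-3/4}\le1/12$. We
claim that, if $p\le k$ and $\rho(a)\ge p$, then
\begin{equation}\label{eq:block}
\rho(s)\ge p-\frac{35\,\zeta k\,\ell^{1/4}}{1-a'}\qquad(a\le s\le a').
\end{equation}

We may assume $p>0$. Let $u=\sup\{t\in[a,s]:\rho(t)\ge p\}$. Since $r$ falls
by one at a time, $r(u)\ge(1-u)p-1$. Just before any arrival in $(u,s]$ we
have $\rho\le p$. If that arrival has rank $x\ge p+24\bar\beta k$, then
\[
x-6\bar\beta(x+k)\ge(p+24\bar\beta k)(1-6\bar\beta)-6\bar\beta k\ge p,
\]
so it is rejected by~\eqref{eq:forced} and~\eqref{eq:band}. Put
$X=\lfloor p+24\bar\beta k\rfloor\le3k$. The number of acceptances in $(u,s]$
is therefore at most
\[
N(s,X)-N(u,X)\le(s-u)X+8Zk(2\ell)^{1/4}\le(s-u)p+34\,\zeta k\,\ell^{1/4}.
\]
Since $\zeta k\ell^{1/4}\ge\gamma^2k\ge1$, we obtain
$r(s)\ge(1-s)p-35\zeta k\ell^{1/4}$. This proves~\eqref{eq:block}.

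Now apply~\eqref{eq:block} block by block, starting from
$\rho(\gamma)\ge k-A_0$. Over the blocks in the first half, the quantities
$\ell^{1/4}/(1-a')$ sum to at most $2\sum_{i\ge2}2^{-i/4}<9$. In the second
half $1-a'=\ell$, and the blocks up to the one containing $s$ contribute at
most
\[
\frac{(\sigma(s)/2)^{-3/4}}{1-2^{-3/4}}<4.2\,\sigma(s)^{-3/4}.
\]
As $\sigma(s)\le1/2$, the total is at most $10\,\sigma(s)^{-3/4}$. Hence
\[
\rho(s)\ge k-A_0-350\,\beta(s)\,k.
\]
The right side is continuous in $s$, so it also bounds the left limit
$\rho(s-)$. Finally, if $x\le k$ is rejected at time $s$, then
\eqref{eq:forced} and~\eqref{eq:band} give $\rho(s-)\le x+12\beta(s)k$. The
two bounds imply~\eqref{eq:miss}.
\end{proof}

\section{Completing the main proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\gamma>2^{-15}$, then $A=\Pi$, and the competitive bound is trivial for
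large $C$. Otherwise, dominance follows from Lemmas~\ref{lem:exchange}
and~\ref{lem:valid}.

For robustness, Lemma~\ref{lem:Z} shows that each fixed moment of
$\zeta/\gamma$ is bounded by a constant. The fourth moment gives
$\Prob(\zeta>\gamma^{3/4}/12)=O(\gamma)$. H\"older's inequality gives, for
every candidate $x$,
\[
\E\bigl[\beta(U_x)^{7/6}\bigr]
\le\E\bigl[\zeta^{35/2}\bigr]^{1/15}\,
\E\bigl[\sigma(U_x)^{-15/16}\bigr]^{14/15}=O(\gamma^{7/6}).
\]
By Lemma~\ref{lem:pace} and Markov's inequality, there is a constant $C_1$
such that each $x\le k$ is rejected with probability at most
\[
q_x=C_1\gamma+\Prob\Bigl(A_0\ge\frac{k-x}2\Bigr)
+\min\Bigl\{1,\ \Bigl(\frac{C_1\gamma k}{k-x}\Bigr)^{7/6}\Bigr\},
\]
where the minimum is $1$ for $x=k$. Lemma~\ref{lem:start} yields
\[
\sum_{x\le k}q_x=O(\gamma k+\E[A_0])
=O\bigl(\sqrt{\lambda k}+\lambda\ln k\bigr)=O\bigl(\sqrt{\lambda k}\bigr),
\]
using $\lambda\le k/\ln^2k$. The sequence $q_x$ is nondecreasing and $v_x$ is
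nonincreasing. Chebyshev's sum inequality therefore gives
\[
\OPT-\E[v(A)]\le\sum_{x\le k}q_xv_x
\le\frac{\OPT}k\sum_{x\le k}q_x=O\bigl(\sqrt{\lambda/k}\bigr)\OPT.
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $n=3k$, $T=\lfloor k/2\rfloor$, and $D=\lceil\sqrt{\lambda k}/20\rceil$.
Then $D\le\sqrt{\lambda k}/10\le k/10$. Instance $I_0$ has $k$ candidates of
value $2$, and instance $I_1$ has $k-D$. Both have $D$ candidates of value
$1$, and all other values are $0$. Assign the values to labels uniformly at
random, so that labels carry no information. On both instances the advisor
recommends exactly the twos.

Let $\mathcal E$ be the event that a candidate of value $1$ is accepted among
the first $T$ arrivals. On $I_0$ the advisor is optimal and $\mathcal E$
prevents optimality. Thus $\Prob_0(\mathcal E)\le e^{-\lambda}$.

After a common history of $t<T$ values, the two laws of the next value differ
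by $D/(n-t)$ at $2$ and at $0$. Under $I_0$, at least $k/2$ twos and $k$ zeros
remain. Bounding relative entropy by the $\chi^2$ divergence and using the
chain rule, the laws of the first $T$ values satisfy
\[
\mathrm{KL}(\Prob_1\,\|\,\Prob_0)
\le T\cdot\frac{D^2}{2.5k}\Bigl(\frac2k+\frac1k\Bigr)\le0.006\,\lambda.
\]
Data processing gives
$\Prob_1(\mathcal E)\,\lambda\le0.006\lambda+\ln2$, so
$\Prob_1(\mathcal E)\le0.08$.

On $I_1$ the optimum contains every positive value and is at most $2k$. In
expectation, $DT/n\ge0.16D$ ones appear among the first $T$ arrivals, and at
most $0.08D$ of them are accepted. The loss is at least
$0.08D/(2k)\ge\sqrt{\lambda/k}/500$. The same bound holds for some fixed
assignment of labels.
\end{proof}

On $I_0$, every suboptimal selection loses at least $\OPT/(2k)$. The proof
therefore also applies to guarantees in expectation. For example, requiring
$\E[v(A)]\ge\E[v(\Pi)]-k^{-2}\OPT$ forces loss $\Omega(\sqrt{\log k/k})$,
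which Theorem~\ref{thm:main} attains.

\section{Extension: A shortlist known in advance}

The cutoff rule of Yuan et al.~\cite{yuan} uses two pieces of information, the
shortlist $P$ and a predicted cutoff. Theorem~\ref{thm:lower} with $\lambda=k$
shows that, with the cutoff alone, perfect consistency forces a constant loss.
We now show that the shortlist alone suffices. In this section ties are broken
in favor of $P$, and then by label.

\begin{theorem}\label{thm:short}
Suppose a set $P$ of $k$ candidates is given before the arrivals.
\begin{enumerate}
\item[(a)] For $\sqrt k\le\lambda\le k$, there is an algorithm with
$\Prob(A\succeq P)\ge1-e^{-\lambda}$ and loss $O(\lambda/k)$. If
$v(P)=\OPT$, it selects $P$ on every order.
\item[(b)] For $10\le\lambda\le k$, any algorithm with
$\Prob(v(A)\ge v(P))\ge1-e^{-\lambda}$ on all instances has loss at least
$\lambda/(15k)$ on some instance.
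\end{enumerate}
\end{theorem}

Taking $\lambda=\sqrt k$ in part~(a) gives~\eqref{eq:introshort}.

\paragraph{The modified rule.}
We use only debts. To justify a debt, it now suffices to estimate within a
constant factor how many worse members of $P$ are still to come. Put
$\Lambda=\lambda+\ln(4k^2)+2=O(\lambda)$. When $x$ arrives at time $s$, let $i$
be the number of worse members of $P$ seen so far, and set
\[
L'=\frac{1-s}{4s}(i-\Lambda)-\Lambda.
\]
Call $x$ \emph{wanted} if its relative rank satisfies $j\le sk$. This is
essentially the selection rule of Kesselheim et al.~\cite{krtv}. Run
Algorithm~1 with $\Pi=P$, replacing its last two steps as follows.
\begin{enumerate}
\item[$2'$.] If $b=0$, $x$ is wanted, and $L'$ exceeds the number of
outstanding debts, append the debt $x$ and set $b=1$.
\item[$3'$.] Accept $x$ if $b=1$ and a slot is free.
\end{enumerate}

Let $W$ be the set of wanted candidates, and let $V=|W\setminus O|$.

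\begin{lemma}\label{lem:wanted}
We have $\E[V]\le\E|O\setminus W|=O(\sqrt k)$, and
$\Prob(x\notin W)=O(k^{-1/2})$ for every $x\le k/2$.
\end{lemma}
\begin{proof}
Let $x\le k$. Given $U_x=s$, we have $j-1\sim\Bin(x-1,s)$. For $s\ge1/k$, it
follows that $\E[(j/s-x)^2\mid U_x=s]\le k/s+s^{-2}\le2k/s$. Hence
\[
\Prob(x\notin W\mid U_x=s)\le\min\Bigl\{1,\frac{2k}{s(k-x)^2}\Bigr\},
\]
and this bound is trivial for $s<1/k$. Its sum over $x\le k$ is
$O(\sqrt{k/s})$. For $x\le k/2$ it is at most $\sqrt{8/(sk)}$. Integrating
over $s$ gives both estimates. Finally,~\eqref{eq:intensity} gives
$\E|W|\le\int_0^1\lfloor sk\rfloor\,ds/s\le k$, so $\E[V]\le\E|O\setminus W|$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:short}(a)]
If $v(P)=\OPT$, then $P=O$ by the tie rule. Every candidate outside $P$ then
has $L'<0$, no debt is ever created, and $A=P$. Assume henceforth that
$m=|P\setminus O|\ge1$.

Let $\mathcal G$ be the following event. For every $p\le k$ and every
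subinterval of $[0,1]$ that contains $0$ or $1$, the number of the $p$ worst
members of $P$ arriving in it lies in $[\mu/2-\Lambda,\,2\mu+\Lambda]$, where
$\mu$ is the mean of that number. A binomial variable with mean $\mu$ exceeds
$2\mu+z$ with probability at most $e^{-z}$, and falls below $\mu/2-z$ with
probability at most $e^{-z}$. Apply this with $z=\Lambda-2$ to the intervals
whose endpoints are multiples of $1/k$. Rounding an endpoint changes $\mu$ by
at most one, so $\Prob(\mathcal G)\ge1-4k^2e^{-z}=1-e^{-\lambda}$.

\emph{Dominance.} Let $p_x$ be the number of members of $P$ worse than $x$. On
$\mathcal G$ we have $i\le2sp_x+\Lambda$, so at least
$(1-s)p_x/2-\Lambda\ge L'$ of them arrive after $x$. While a debt $x$ is
outstanding, each of these arrivals erases either that debt or an older one.
By Step~$2'$ there are fewer than $L'$ older debts, so the debt $x$ is
eventually erased. Each debt thus adds one candidate and removes a worse one.
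On $\mathcal G$, exactly $k$ candidates end with $b=1$, all of them are
accepted, and $A\succeq P$.

\emph{The number of debts.} Let $S\ge0$ be the maximum, over time intervals,
of the number of arrivals from $O\setminus P$ minus the number from
$P\setminus O$. Both sets have size $m$, so the
Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[S]=O(\sqrt m)$.

Let $Q$ denote the current number of debts that belong to $O$. It can increase
only at an arrival from $O\setminus P$, and then only by one. Indeed, a member
of $O\cap P$ creates a debt only after erasing a better one. While $Q>0$, each
arrival from $P\setminus O$ erases a debt. That debt belongs to $O$ on all but
at most $V$ occasions, since every debt is wanted. Counting from the last time
$Q$ was zero gives $Q\le S+V$. Hence at most $S+2V$ debts are outstanding at
any time.

\emph{Robustness.} Put $Y=16(\Lambda+S+2V)$, so that $\E[Y]=O(\lambda)$. Call
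$x\in O\cap W$ \emph{blocked} if it ends with $b=0$. A blocked candidate has
$L'\le S+2V$. On $\mathcal G$, the inequality $sp_x\ge8\Lambda$ implies
$i-\Lambda\ge sp_x/4$, and hence $L'\ge(1-s)p_x/16-\Lambda$. Consequently, on
$\mathcal G$,
\begin{equation}\label{eq:blocked}
x\text{ is blocked}\quad\Longrightarrow\quad\sigma(U_x)\le Y/p_x.
\end{equation}

First let $x\le k/2$, so that $p_x\ge k/2$. Delete $x$ and keep all the other
arrival times. This lowers $S$ by at most one, does not raise it, and can only
make more of the other candidates wanted. Let $Y_x$ be the resulting value of
$Y$, with $V$ still counting wanted candidates outside the original set $O$.
Then $Y\le Y_x+16$, and $Y_x$ is independent of $U_x$. Only one candidate
enters the top $k$ after the deletion, so Lemma~\ref{lem:wanted} for the
smaller instance gives $\E[Y_x]=O(\lambda)$. By~\eqref{eq:blocked},
\begin{equation}\label{eq:tophalf}
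\Prob(x\notin A)\le e^{-\lambda}+\Prob(x\notin W)+\frac{4\,\E[Y_x+16]}k
=O(\lambda/k).
\end{equation}

Next we count all blocked candidates on $\mathcal G$. Every $x\in O$ has
$p_x\ge m$. By~\eqref{eq:blocked}, blocked candidates arrive in an initial or a
final interval of length $\min\{1/2,Y/m\}$. Each of these intervals contains
at most $2Y+\Lambda$ arrivals from $P\setminus O$, because these are the $m$
worst members of $P$. It therefore contains at most $2Y+\Lambda+S$ arrivals
from $O\setminus P$. This bounds both the number of blocked members of
$O\setminus P$ and the number of increases of $Q$ in the interval. Each
blocked member of $O\cap P$ lowers $Q$ by one, and $Q\le S+V$ when the
interval begins. So $O(Y)$ candidates are blocked in total, and
\[
\E|O\setminus A|\le ke^{-\lambda}+\E|O\setminus W|+O(\E[Y])=O(\lambda).
\]
Every $x>k/2$ has $v_x\le2\OPT/k$. Combining the last bound
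with~\eqref{eq:tophalf} gives loss $O(\lambda/k)$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:short}(b)]
Let $D=\lfloor\lambda/2\rfloor\ge0.4\lambda$ and $n=k+D$. In the instance
$I$, the shortlist has $D$ values equal to $1$ and $k-D$ equal to $3$. The $D$
outsiders have value $2$. Consider the $4^D$ variants obtained by raising some
of the ones to $3$ and lowering some of the twos to $0$. Run the algorithm on
all of them with the same order of labels and the same random bits.

Suppose it deviates from $P$ on $I$. Take the variant that alters exactly the
ones and twos arriving after the first deviation. The same deviation occurs
there. If it rejects a member of $P$, no later outsider can make up the value.
If it accepts an outsider, it gains $2$ and loses the slot for a later $3$.
In both cases $v(A)<v(P)$ on that variant.

By a union bound, the algorithm deviates on $I$ with probability at most
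$4^De^{-\lambda}<1/2$. Since $v(P)=\OPT-D$ and $\OPT\le3k$, its loss on $I$ is
at least $D/(6k)\ge\lambda/(15k)$.
\end{proof}

\section{Extension: Several resources}\label{sec:alloc}

Now $n$ requests arrive in random order. Each is a menu of at most $q$ options
$(v,a)\in[0,1]\times[0,1]^d$, one of which is the null option $(0,0)$. The
algorithm must pick one option, collecting the value $v$ and consuming the
vector $a$. Each of the $d$ resources has a known capacity of at least
$\alpha n$. We write $\OPT$ for the fractional offline optimum, and $v(A)$ and
$v(\Pi)$ for the values of the algorithm and the advisor. The \emph{regret} is
$\OPT-\E[v(A)]$, and the \emph{harm} is $\E[v(\Pi)]-\E[v(A)]$.

In this section the advisor is a feasible online policy, run as though its
recommendations were followed. It may know the set of requests, but not the
order of those still to come. The algorithm sees only its recommendations.

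We use the following theorem of Kesselheim et al.~\cite[Theorem~3]{krtv}. If
every capacity is at least $T$ times the largest single demand for that
resource, then an online algorithm with integral decisions obtains, in
expectation, a fraction $1-O(\sqrt{(1+\log d)/T})$ of the fractional optimum.
For fixed $d$ and $\alpha$, this gives regret $O(\sqrt n)$ when harm is
unrestricted. In the secretary case, Theorem~\ref{thm:main} gives inverse
polynomial harm with regret $O(\sqrt{n\log n})$. With two resources, the
exponent changes.

\begin{theorem}\label{thm:alloc}
\begin{enumerate}
\item[(a)] Fix $d$, $q$, $\alpha>0$, and $c>0$. There is an algorithm that,
for every advisor of the above kind, has harm at most $n^{-c}$ and regret
$O(n^{2/3}\log^{3/2}n)$.
\item[(b)] Let $d=2$, $q=3$, and $\alpha=1/4$. There is a constant $c_0>0$
such that, for all large $n$ divisible by four, any algorithm whose harm is
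always at most $c_0n^{1/3}$ has regret at least $c_0n^{2/3}$ for some instance
and advisor.
\end{enumerate}
\end{theorem}

For part~(a) we return to switching, as in~\cite{fujii,yuan}. The trigger is
an estimate of the regret that the advisor has already made unavoidable, and
the threshold is random.

\begin{proof}[of part (a)]
Constants may depend on $d,q,\alpha,c$. We may assume that $n$ is large, since
otherwise we can follow the advisor. Put $T=\lceil n^{2/3}\rceil$. By linear
programming duality, the fractional optimum for a set $S$ of requests and a
capacity vector $r\ge0$ is
\[
F(S,r)=\min_{y\ge0}\Bigl\{y\cdot r+\sum_{i\in S}f_i(y)\Bigr\},
\]
where $f_i(y)\in[0,1]$ is the maximum of $v-y\cdot a$ over the menu of $i$.

\emph{The fallback.} For any $S$ and $r$, an online algorithm can obtain
$F(S,r)-O(n^{2/3})$ in expectation when $S$ arrives in random order. Discard
every option with $a_j>r_j/T$ for some $j$. A feasible fractional solution puts
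total weight at most $dT$ on such options. On the remaining options, the
algorithm of~\cite{krtv} loses $O(n/\sqrt T)$.

\emph{Estimating the advisor's regret.} After $t$ requests, let $V_t$ be the
advisor's value, $r_t$ its remaining capacity, and $S_t$ the set of requests
still to come. Define
\[
R_t=\OPT-V_t-F(S_t,r_t).
\]
This sequence is nondecreasing, with $R_0=0$ and $R_n=\OPT-v(\Pi)$.
Restricting an optimal solution to $S_T$ and scaling it by $1-T/(\alpha n)$
shows that $R_T\le T+T/\alpha$.

Let $\widehat f$ be the average of $f_i$ over the first $T$ requests. Define
$\widehat F(S,r)=\min_{y\ge0}\{y\cdot r+|S|\widehat f(y)\}$ and
\[
\widehat R_t=\widehat F(S_0,r_0)-V_t-\widehat F(S_t,r_t).
\]
For $t>T$, the algorithm can compute $\widehat R_t$ as soon as it sees the
$t$th recommendation.

Each set $\{i:f_i(y)>u\}$ is determined by the signs of at most $nq$ affine
functions of $(y,u)\in\mathbb R^{d+1}$. There are thus only $n^{O(1)}$ such
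sets. Apply Hoeffding's inequality for sampling without replacement and a
union bound. With probability at least $1-n^{-c-3}$, for every such set and
every $t$, the number of its members among the first $t$ requests is within
$O(\sqrt{t\log n})$ of its mean. Call such an order \emph{good}. Integrating
over $u\in[0,1]$ shows that, on a good order,
\[
\Bigl|\sum_{i\in S_t}f_i(y)-|S_t|\widehat f(y)\Bigr|
=O\bigl(n\sqrt{\log n/T}\bigr)\qquad\text{for all }t\text{ and }y\ge0.
\]
We can therefore fix $\Delta=O(n^{2/3}\sqrt{\log n})$ such that
$|\widehat R_t-R_t|\le\Delta$ for all $t$ on good orders, $R_T\le\Delta$, and
the fallback loses at most $\Delta-1$.

\emph{The algorithm.} Draw an independent exponential variable $X$ of mean
one, and set
\[
\vartheta=3\Delta\bigl((c+3)\ln n-X\bigr).
\]
Follow the advisor until the first step $\tau>T$ with
$\widehat R_\tau\ge\vartheta$, if there is one. Take the null option at that
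step, and run the fallback on $S_\tau$ with capacity $r_{\tau-1}$.

Given the history through step $\tau$, the order of $S_\tau$ is uniform.
Dropping one request lowers $F$ by at most one. The regret is therefore at
most $\E[\widetilde R]$, where $\widetilde R=R_{\tau-1}+\Delta$ if a switch
occurs, and $\widetilde R=R_n$ otherwise.

Fix a good order and the advisor's entire run, and let
$M=\max_{t>T}\widehat R_t$. Then $|M-R_n|\le\Delta$, and a switch occurs
exactly when $\vartheta\le M$. Write $\vartheta^\pm=\max\{\pm\vartheta,0\}$.
At a switch, either $\tau-1=T$ or $\widehat R_{\tau-1}<\vartheta$, so
$\widetilde R\le\vartheta^++2\Delta$. Without a switch,
$\widetilde R\le\vartheta+\Delta$. In both cases
$\widetilde R=O(\Delta\log n)$. Moreover,
\[
\widetilde R-R_n\le
\ind_{\{\vartheta\le M\}}\bigl(3\Delta-(M-\vartheta)\bigr)+\vartheta^-.
\]
By memorylessness, $\E[M-\vartheta\mid\vartheta\le M]\ge3\Delta$. The first
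term thus has nonpositive mean, and the second has mean $3\Delta n^{-c-3}$.

On every order, $\widetilde R\le n+\Delta$ and $R_n\ge0$. Including the orders
that are not good, the regret is $O(\Delta\log n)$ and the harm is at most
$(n+4\Delta)n^{-c-3}\le n^{-c}$.
\end{proof}

For the lower bound, a request can be served in two nearly equivalent ways.
The advisor knows which is better, but begins by rejecting such requests. The
algorithm cannot serve them without risking the wrong choice.

\begin{proof}[of part (b)]
Let both capacities be $B=n/4$, and put $D=\lfloor B^{2/3}/16\rfloor$ and
$\kappa=D/B$. Besides the null option, a request of type~1 has a \emph{plain}
option $(\frac12,(1,0))$ and a \emph{premium} option
$(\frac{1+\kappa}2,(1,\kappa))$. A request of type~2 has the option
$(1,(0,1))$. All other requests have only the null option. Consider three
instances, with random labels, whose counts of types~1 and~2 are
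\[
I_0:(B,\,B),\qquad I_1:(B+D,\,B),\qquad I_2:(B+D,\,B-D).
\]
A solution with $u$ plain, $u'$ premium, and $z$ type-2 services has value
$(u+u')/2+\kappa u'/2+z$, subject to $u+u'\le B$ and $\kappa u'+z\le B$. It
follows that $\OPT=3B/2$ on $I_0$ and $I_1$, and $\OPT=(1+\kappa)B/2+B-D$ on
$I_2$. The solution falls short of $\OPT$ by at least
\begin{equation}\label{eq:shortfall}
\tfrac12(B-u-u')\ \text{ on }I_0,\qquad
\tfrac12\kappa u'\ \text{ on }I_1,\qquad
\tfrac12\kappa u\ \text{ on }I_2.
\end{equation}

The advisor serves every type-2 request and rejects the first $D$ type-1
requests. It serves the other type-1 requests as premium on $I_2$, and as plain
on $I_0$ and $I_1$. It is always feasible, and it is optimal on $I_1$ and
$I_2$. During the first $D$ steps, its recommendations follow the same rule on
all three instances.

After a common history of fewer than $D$ steps, the remaining counts under
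$I_0$ and under $I_i$, for $i\in\{1,2\}$, differ by $D$ for two kinds of
request. Each count is at least $B/2$, and at least $3B$ requests remain. The
laws of the next request therefore have $\chi^2$ divergence at most
$2D^2/B^2$. By the chain rule and Pinsker's inequality, the laws of the first
$D$ steps have total variation distance at most $\sqrt{D^3/B^2}\le1/64$.

Suppose the harm is always at most $\kappa D/64=\Theta(n^{1/3})$.
By~\eqref{eq:shortfall}, the algorithm makes at most $D/32$ premium services
in expectation on $I_1$, and at most $D/32$ plain services on $I_2$. On $I_0$,
the expected number of type-1 requests served in the first $D$ steps is
therefore at most $2(D/32+D/64)<D/8$. The expected number that arrive in those
steps is $D/4$. By~\eqref{eq:shortfall}, the regret on $I_0$ is at least
$D/16=\Theta(n^{2/3})$.
\end{proof}

This construction needs a request with two ways of being served. We do not
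determine the exponent for several resources when each request can only be
accepted or rejected.

\section{Related work}

\paragraph{Random-order selection.}
Kleinberg~\cite{kleinberg} identified the optimal loss without advice. See
also Mahdian et al.~\cite{additive} for a proof of the lower bound. Kesselheim
et al.~\cite{krtv} obtained the optimal rate for packing programs. Estimating a
program from an initial sample, with a union bound over price patterns, goes
back to Devanur and Hayes~\cite{dh} and Agrawal, Wang, and Ye~\cite{awy}. The
sequence $R_t$ in Section~\ref{sec:alloc} is the regret decomposition used in
the compensated coupling of Vera and Banerjee~\cite{vera}.

\paragraph{Secretaries with predictions.}
The closest results are those of Fujii and Yoshida~\cite{fujii} and Yuan et
al.~\cite{yuan}. The latter paper's discussion of errors at the cutoff
prompted our question. Its constants are much smaller than ours, and its bound
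has no exponentially small additive term. Beyhaghi, He, and Musco~\cite{bhm}
extend switching to matroids, fractional knapsack, and matching, with constant
robustness. Single-choice tradeoffs are studied in~\cite{perfect,lp}.

Pairing a deviation with a later compensating decision is the idea behind the
pegging algorithms of Balkanski, Ma, and Maggiori~\cite{bmm}. They choose the
partner using predicted values, and bound the cost by the prediction error.
Algorithm~1 has no such values. It uses the random order to certify that an
exchange can be completed at no cost.

\paragraph{Black-box advice.}
Mahdian, Nazerzadeh, and Saberi~\cite{mns} and Thang and D\"urr~\cite{thang}
trade off a ratio against recommended decisions with a ratio against the
optimum, under adversarial arrivals. An et al.~\cite{an} study stochastic and
adversarial allocation with predicted shadow prices. Their stochastic bounds
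depend on the accuracy of those prices.

\paragraph{Learning with a protected baseline.}
In prediction with expert advice, one can have very small regret to a
designated expert together with near-optimal regret to the
best~\cite{evendar,kp}. Kapralov and Panigrahy~\cite{kp} obtain a tradeoff
similar in shape to Theorem~\ref{thm:main}. Those models have no capacity that
links decisions over time. Our random threshold borrows their idea of giving
the alternative a tiny initial weight that grows with the evidence, and it
also resembles randomized ski rental~\cite{karlin}.
Theorem~\ref{thm:alloc}(b) shows that their square-root regret does not carry
over to allocation with two resources.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
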